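# Sharp Thresholds for Learning a Ranking from Noisy Approval Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis and Micha showed that $O(m^2\log m)$ approval votes of uniformly random sizes reveal the ground truth ranking of $m$ alternatives under constant Mallows noise. We determine how far this can be improved, including the leading constant, even when each ballot size may depend on all earlier votes. We assume that the agents share a known noise parameter $p$, write $\beta=\ln\frac{p}{1-p}$, and let $m\to\infty$. Suppose that $\beta=m^{-\gamma+o(1)}$, and that either $\beta$ is constant or $\beta\to0$ with $\beta m\to\infty$. Then the best achievable success probability jumps from 0 to 1 at $(1+\sqrt\gamma)^2\,m\ln m/\beta$ votes, and two rounds of approval voting attain this threshold. We also find the non-adaptive thresholds in these regimes. Among distributions from which sizes are drawn independently, the uniform one is asymptotically optimal if and only if $\gamma\le1/2$. Under constant noise, using all sizes equally often is strictly better than any such distribution, and adaptivity saves a further factor of more than two. When $\beta m=O(1)$, adaptivity does not change the threshold.

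## 1 Introduction

How much can one approval vote tell us about a ranking? Suppose that $m$ alternatives have an objective order, the *ground truth*, and that each agent perceives it through the noise model of Mallows [1957]. Under constant noise, logarithmically many complete rankings reveal the ground truth [Caragiannis *et al.*, 2016]. In crowdsourcing, however, it is much easier to ask an agent for the unordered set of her $k$ favourite alternatives. Sorting by the number of approvals then gives a maximum likelihood ranking [Procaccia and Shah, 2015], so what remains to be designed is the *ballot size* $k$.

Caragiannis and Micha [2017] discovered that this choice is decisive. Under constant noise, any single size needs exponentially many agents. Their *randomized approval* rule draws each size uniformly at random, and it fails with probability at most $\epsilon$ once there are $\frac{2(m-1)^2}{(2p-1)^2}\ln\frac m\epsilon$ agents with noise parameter $p$. They suggested in a footnote that the uniform distribution is best possible. They also conjectured that *balanced approval*, which uses all sizes equally often, needs only polynomially many identical agents, and observed experimentally that it beats randomized approval when the noise is low.

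The closest later work is by Garg *et al.* [2019], who derive large deviation rates for fixed and randomly drawn ballot sizes when $m$ is fixed and the number of agents grows. To the best of our knowledge, the optimal dependence on $m$ has not been determined, and adaptively chosen sizes have not been analysed in this model.

We settle both issues for agents with a common noise parameter. Let $\beta=\ln\frac p{1-p}$. Each entry of Table 1 is a sharp threshold: slightly more votes give success probability $1-o(1)$, while slightly fewer give $o(1)$ under every aggregation rule.

| Choice of ballot sizes | Constant $\beta$ | $\beta=m^{-\gamma+o(1)}\to0$, $\ \beta m\to\infty$ |
|---|---|---|
| Randomized approval | $\coth(\beta/4)$ | $4\max\{1,2\gamma\}/\beta$ |
| Best i.i.d. | $\coth(\beta/4)$ | $4/\beta$ |
| Balanced approval | $1/C(\beta)$ | $4\max\{1,2\gamma\}/\beta$ |
| Best non-adaptive | $1/C(\beta)$ | $4/\beta$ |
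| Best adaptive | $1/\beta$ | $(1+\sqrt\gamma)^2/\beta$ |

*Table 1: Thresholds as multiples of $m\ln m$. The constant $C(\beta)$ is defined in (6) and lies strictly between $\tanh(\beta/4)$ and $\beta/2$.*

Our main result is the last row. The lower bound, in Section 3, comes from the limited precision of a ballot size: a vote cannot be aimed at one pair of adjacent alternatives without being spread over about $1/\beta$ nearby pairs. In Section 4, we match it with two rounds, the second of which involves a vanishing fraction of the agents. Section 5 proves the other rows. These confirm the conjecture on balanced approval and show exactly when the suggestion about uniform sizes is right. We also treat the case $\beta m=O(1)$, where adaptivity is useless to first order. Open problems are collected in Section 6.

Several of our ideas have precedents. The advantage of sequential over fixed-sample tests is classical (see, e.g., [Chernoff, 1959]), and spending later measurements on the undecided coordinates is standard in sparse recovery [Haupt *et al.*, 2011]. A sum of two square roots also appears in the threshold for non-adaptive variable selection [Butucea *et al.*, 2018]. Gu and Xu [2023] found the exact constant for sorting with noisy comparisons. There, unlike here, the algorithm chooses which two alternatives are compared.

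## 2 Preliminaries

Let $\sigma(a)$ denote the position of alternative $a$ in ranking $\sigma$, and let $a_i$ be the alternative at position $i$ of the ground truth $\sigma^*$. For $i\in[m-1]$, *pair $i$* is $\{a_i,a_{i+1}\}$. Given $p\in(1/2,1)$, we write
$$\phi=\frac{1-p}{p}=e^{-\beta},\qquad \kappa=\tanh(\beta/4),\qquad L=\ln m .$$
Each agent independently draws a ranking $\sigma$ with probability proportional to $\phi^{d_{KT}(\sigma,\sigma^*)}$, where $d_{KT}$ is the Kendall-tau distance.

A *protocol* approaches at most $n$ agents in turn. It chooses a size $k_\ell\in[m-1]$ for agent $\ell$, as a possibly random function of the earlier votes, and receives the set of her top $k_\ell$ alternatives. In the end it outputs a ranking, and it *succeeds* if this ranking is $\sigma^*$. It may use the values of $m$, $n$ and $p$. A protocol is *non-adaptive* if it chooses all sizes before seeing any vote, and *i.i.d.* if it draws them independently from one distribution. Randomized approval uses the uniform distribution. Balanced approval uses every size $\lfloor n/(m-1)\rfloor$ or $\lceil n/(m-1)\rceil$ times.

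The *score* $q(a)$ is the number of votes containing $a$. *Approval voting* sorts by decreasing score and breaks ties uniformly at random. The *gap* of pair $i$ is $G_i=q(a_i)-q(a_{i+1})$.

All asymptotics are for $m\to\infty$, in one of three regimes.

- *Constant noise:* $p$ is fixed. We set $\gamma=0$.
- *High noise:* $\beta\to0$, $\beta m\to\infty$, and $\ln(1/\beta)/L\to\gamma\in[0,1]$.
- *Extreme noise:* $\beta m=O(1)$. We set $\gamma=1$.

A class of protocols has *threshold* $n^*$ if two conditions hold for every fixed $\delta\in(0,1)$. First, some protocol in the class with at most $(1+\delta)n^*$ agents succeeds with probability $1-o(1)$ for every $\sigma^*$. Second, every protocol in the class with at most $(1-\delta)n^*$ agents succeeds with probability $o(1)$ when $\sigma^*$ is uniformly random. All our lower bounds refer to uniformly random $\sigma^*$, so they also hold in the worst case.

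A vote of size $k$ equals the $k$-set $S$ with probability
$$\phi^{\sum_{a\in S}\sigma^*(a)}/Z_k,\qquad\text{where }\ Z_k=\phi^{k(k+1)/2}\prod_{l=1}^k\frac{1-\phi^{m-l+1}}{1-\phi^l}\tag{1}$$
(cf. Theorem 3 of Caragiannis and Micha [2017]). Indeed, there are $\sum_{a\in S}\sigma^*(a)-k(k+1)/2$ inversions between $S$ and its complement, and the total weight of the orders inside the two parts does not depend on $S$. The value of $Z_k$ is given by the $q$-binomial theorem.

Let $\pi_{i,k}$ be the probability that a vote $S$ of size $k$ contains $a_i$, and let
$$\Delta_{i,k}=\pi_{i,k}-\pi_{i+1,k},\qquad R_i=\sum_{k=1}^{m-1}\Delta_{i,k}.$$
For a distribution $w$ over sizes, let $\Delta_i(w)=\sum_kw_k\Delta_{i,k}$, and put $V=\max_w\min_i\Delta_i(w)$.

Let $j=i+d$ with $d\ge1$, and let $\xi=\mathbb I\{a_i\in S\}-\mathbb I\{a_j\in S\}$. Exchanging $a_i$ and $a_j$ in (1) gives $\Pr[\xi=-1]=\phi^d\Pr[\xi=1]$. Hence
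$$\Pr[\xi=1]=\frac{\pi_{i,k}-\pi_{j,k}}{1-\phi^d}.\tag{2}$$
For $s\in[0,1]$ we have $\mathbb E[\phi^{s\xi}]=1-\Pr[\xi=1](1-\phi^s)(1-\phi^{d-s})$. Since $(1-\phi^{d-s})/(1-\phi^d)$ is non-decreasing in $d$,
$$\mathbb E[\phi^{s\xi}]\le1-h(s)\sum_{l=i}^{j-1}\Delta_{l,k},\qquad\text{where }\ h(s)=\frac{(1-\phi^s)(1-\phi^{1-s})}{1-\phi}.\tag{3}$$
Equality holds for $d=1$, and $h(1/2)=\kappa$.

Let $F(x)=x/(e^x-1)$ and $f=-F'$. The function $F$ is convex, and $f$ decreases continuously from $f(0)=1/2$ to $0$.

**Lemma 1.** *The quantities $\Delta_{i,k}$ have the following properties.*

*(a) $\Delta_{i,k}>0$ and $\sum_i\Delta_{i,k}\le1$.*

*(b) $\phi\le\Delta_{i+1,k}/\Delta_{i,k}\le1/\phi$.*

*(c) $\Delta_{i,k}\le(1-\phi)\phi^{|i-k|}$. In particular, $\sum_{k:|k-i|>W}\Delta_{i,k}\le2\phi^W$ for $W\ge0$.*

*(d) $1-f(\beta i)-f(\beta(m-i))\le R_i\le1-f(\beta(i+1))$. In particular, $\min_iR_i\ge1/2-o(1)$ if $\beta m\to\infty$.*

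*(e) For fixed $\phi$ and $d\in\mathbb Z$, as $\min\{k,m-k\}\to\infty$, we have $\Delta_{k+d,k}\to\Delta(d):=\pi(d)-\pi(d+1)$, where*
$$\pi(d)=\sum_{j\ge1}(-1)^{j-1}\phi^{jd+j(j-1)/2}.$$

*Proof.* By (2), $\Delta_{i,k}=(1-\phi)\Pr[a_i\in S,\,a_{i+1}\notin S]>0$. The sum in (a) telescopes.

For (b), replace the membership pattern $(1,0,z)$ of $(a_i,a_{i+1},a_{i+2})$ by $(z,1,0)$. This is a bijection between the two relevant events, and it changes the exponent in (1) by $\pm1$.

For (c), we use the repeated insertion description of the Mallows model [Doignon *et al.*, 2004]: the relative rank of $a_i$ among $a_1,\dots,a_i$ is $r$ with probability proportional to $\phi^{i-r}$. If $a_i\in S$, this rank is at most $k$. So, for $k\le i$,
$$\Pr[a_i\in S]\le\frac{\phi^{i-k}-\phi^i}{1-\phi^i}\le\phi^{i-k}.$$
Reversing all rankings gives $\Pr[a_{i+1}\notin S]\le\phi^{k-i}$ for $k\ge i$.

For (d), Mallows [1957] showed that $a_{i+d}$ is ranked above $a_i$ with probability
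$$g(d)=\frac{d\phi^d}{1-\phi^d}-\frac{(d+1)\phi^{d+1}}{1-\phi^{d+1}}=\frac{F(\beta d)-F(\beta(d+1))}{\beta}.$$
This lies between $f(\beta(d+1))$ and $f(\beta d)$. Now $\sum_k\pi_{i,k}=m-\mathbb E[\sigma(a_i)]$ and $\mathbb E[\sigma(a_i)]=i+\sum_{d=1}^{m-i}g(d)-\sum_{d=1}^{i-1}g(d)$. Hence $R_i=1-g(i)-g(m-i)$.

For (e), equation (1) gives $\pi_{i,k}=\phi^i(Z_{k-1}/Z_k)(1-\pi_{i,k-1})$, with $\pi_{i,0}=0$. By iterating,
$$\pi_{k+d,k}=\sum_{j=1}^k(-1)^{j-1}\phi^{jd+j(j-1)/2}\prod_{l=0}^{j-1}\frac{1-\phi^{k-l}}{1-\phi^{m-k+l+1}}.$$
Each product tends to 1 and is at most $\prod_{l\ge1}(1-\phi^l)^{-1}$, so dominated convergence applies. $\square$

Finally, say that a vote *splits* pair $j$ if it contains exactly one of its members. By (2), this has probability $\coth(\beta/2)\Delta_{j,k}$. Fix a set $J$ of disjoint pairs. Condition on how many members of each pair are approved, and on the vote outside these pairs. By (1), each split pair $j\in J$ then favours $a_j$ with probability $p$, independently of the others.

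We can therefore simulate any protocol as follows. Draw in advance independent random walks $X_j(\cdot)$, $j\in J$, that start at 0 and have steps $+1$ and $-1$ with probabilities $p$ and $1-p$. Whenever pair $j$ is split, resolve it by the next step of $X_j$. If it is split $N_j$ times in total, then
$$G_j=X_j(N_j).\tag{4}$$
For a non-adaptive protocol, the counts $(N_j)_{j\in J}$ are independent of the walks. This is the "stack of rewards" device from bandit theory [Lattimore and Szepesvári, 2020].

## 3 The Mallows Sample Complexity of Adaptive Approval Voting

We start with the lower bounds. The following lemma reduces them to showing that
$$Y=\sum_{i=1}^{m-1}\phi^{G_i}$$
is large. Its first assertion extends the observation of Procaccia and Shah [2015] to adaptive sizes.

**Lemma 2.** *Let $\sigma^*$ be uniformly random. However the sizes are chosen, approval voting maximizes the success probability. For every $K>0$, this probability is at most $\frac1{1+K}+\Pr[Y<K]$.*

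*Proof.* The choices of the protocol depend only on what it has seen, and $Z_k$ does not depend on the ground truth. So, by (1), the posterior probability of a ranking $\sigma$ is proportional to $\phi^{\sum_a\sigma(a)q(a)}$. Sorting by score maximizes it.

Swapping pair $i$ in $\sigma^*$ multiplies the posterior by $\phi^{G_i}$. Thus $\sigma^*$ has posterior at most $1/(1+Y)$. If the protocol succeeds and $Y\ge K$, its output is correct while having posterior at most $1/(1+K)$. That event has probability at most $1/(1+K)$. $\square$

This already gives a bound that needs no asymptotics.

**Theorem 1.** *For all $m\ge2$, $p\in(1/2,1)$ and $\epsilon\in(0,1)$, a protocol that succeeds with probability at least $1-\epsilon$ needs*
$$n\ge\frac{m-1}{\beta}\ln\frac{(m-1)(1-\epsilon)}{\epsilon}.$$

*Proof.* The gaps add up to $q(a_1)-q(a_m)\le n$. By convexity, $Y\ge K:=(m-1)\phi^{n/(m-1)}$ always holds. Lemma 2 gives $1-\epsilon\le1/(1+K)$, which rearranges to the claim. $\square$

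Here is an informal explanation of why Theorem 1 is not tight for $\gamma>0$. With $\lambda mL/\beta$ evenly spread votes, a typical $\beta G_i$ is roughly normal with mean $\lambda L$ and variance $2\lambda L$. By Lemma 1(b), a protocol cannot favour one pair over its roughly $m^\gamma$ neighbours. The worst pair in such a group lags behind at $(\lambda-2\sqrt{\lambda\gamma})L$. There are $m^{1-\gamma}$ groups, so $Y$ stays bounded only if $\lambda-2\sqrt{\lambda\gamma}\ge1-\gamma$, that is, $\lambda\ge(1+\sqrt\gamma)^2$.

A proof must also exclude a protocol that abandons each group at a lucky moment. Define the *exposure* of pair $i$ as the random variable $I_i=\beta\sum_\ell\Delta_{i,k_\ell}$. By Lemma 1(a), $\sum_iI_i\le\beta n$.

**Lemma 3.** *Assume high or extreme noise with $\gamma>0$, and fix $\alpha\in(0,\gamma)$ and $\lambda,\eta>0$. Divide $[m-1]$ into blocks of $B=\lceil m^\alpha\rceil$ consecutive indices, discarding the remainder. Call a block light if it contains an index $i$ with $I_i\le\lambda L$. With probability $1-o(1)$, uniformly over protocols and ground truths, every light block contains an index $j$ with*
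$$\beta G_j\le\big(\max\{0,\lambda-2\sqrt{\lambda\alpha}\}+\eta\big)L.$$

*Proof.* Use (4) with $J$ the set of odd indices. Fix $\alpha'\in(0,\alpha)$ and $\zeta>0$ such that $\lambda/\zeta$ is an integer. Put $U=L/\beta^2$. For each grid point $x\in\{\zeta,2\zeta,\dots,\lambda\}$, put $n_x=\lceil2xU\rceil$. We claim that each of the following three events has probability $1-o(1)$.

*(i) For all $j\in J$, $|N_j-\Lambda_j|\le\beta\Lambda_j+2L/\beta$, where $\Lambda_j=\coth(\beta/2)I_j/\beta$.*

The variable $\Lambda_j$ is the sum of the conditional probabilities that the successive votes split pair $j$. The usual exponential supermartingale therefore gives $\mathbb E[\exp(\theta N_j-(e^\theta-1)\Lambda_j)]\le1$ for every real $\theta$. Take $\theta=\pm\beta$ and use $e^\theta-1\le\theta+\theta^2$. By Markov's inequality, (i) fails for a given $j$ with probability at most $2m^{-2}$.

*(ii) For every block and grid point $x$, some odd $j$ in the block has $\beta X_j(n_x)\le(x-2\sqrt{x\alpha'})L$.*

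The variable $\beta X_j(n_x)$ has mean $(x+o(1))L$ and variance $(2x+o(1))L$. We need a downward deviation of $\sqrt{(2\alpha'+o(1))L}$ standard deviations, which has normal probability $m^{-\alpha'+o(1)}$. By the Berry–Esseen theorem, the error of the normal approximation is $O(n_x^{-1/2})\le m^{-\gamma+o(1)}$, which is negligible in comparison. The walks are independent, so a given block and grid point fail with probability at most $\exp(-m^{\alpha-\alpha'-o(1)})$.

*(iii) For all $j\in J$, grid points $x$, and $N\ge0$ with $|N-n_x|\le3\zeta U$, we have $\beta|X_j(N)-X_j(n_x)|\le(2\zeta+4\sqrt\zeta)L$.*

The drift contributes at most $3\zeta U\beta\tanh(\beta/2)\le2\zeta L$. By the maximal inequality of Hoeffding [1963], a walk deviates from its mean by $y$ at some time within $r$ steps with probability at most $2e^{-y^2/(2r)}$. Apply this forwards and backwards from $n_x$, with $y=4\sqrt\zeta L/\beta$. A given $j$ and $x$ fail with probability at most $4m^{-2}$.

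Union bounds prove the three claims. Assume that all three events hold. Consider a light block with $I_i\le\lambda L$, and take a grid point $x$ with $|x-I_i/L|\le\zeta$. Since $\beta B\to0$, Lemma 1(b) gives $I_j=(1+o(1))I_i$ throughout the block. By (i), every odd $j$ in the block has $N_j=2I_i/\beta^2+o(U)$, so $|N_j-n_x|\le3\zeta U$ for large $m$. By (4) and (iii), the index supplied by (ii) satisfies
$$\beta G_j\le\big(x-2\sqrt{x\alpha'}+2\zeta+4\sqrt\zeta\big)L.$$
The function $x-2\sqrt{x\alpha'}$ is convex, so its maximum on $[0,\lambda]$ is at an endpoint. Choosing $\alpha'$ close to $\alpha$ and $\zeta$ small completes the proof. $\square$

**Theorem 2.** *Fix $\delta\in(0,1)$. Every protocol succeeds with probability $o(1)$ if*

*(a) the noise is constant or high and $n\le(1-\delta)(1+\sqrt\gamma)^2\,mL/\beta$, or*

*(b) the noise is extreme and $n\le(1-\delta)\,4L/(\beta V)$.*

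*Proof.* By Lemma 2, it suffices to show that $Y\to\infty$ in probability.

(a) If $\gamma=0$, the proof of Theorem 1 gives $Y\ge m^{\delta-o(1)}$. Otherwise, choose $\lambda$ strictly between $(1-\delta)(1+\sqrt\gamma)^2$ and $(1+\sqrt\gamma)^2$, and then $\alpha\in(0,\gamma)$ with $\sqrt\lambda<1+\sqrt\alpha$. Since $(\sqrt\lambda-\sqrt\alpha)^2<1$, we have
$$\mu:=\max\{0,\lambda-2\sqrt{\lambda\alpha}\}<1-\alpha.$$
A block that is not light has total exposure above $B\lambda L$. There are at most $\beta n/(B\lambda L)\le cm/B$ such blocks, for a constant $c<1$. Hence $\Omega(m^{1-\alpha})$ blocks are light. Lemma 3 with $\eta<1-\alpha-\mu$ gives $Y=\Omega(m^{1-\alpha-\mu-\eta})$ with probability $1-o(1)$.

(b) Take $\lambda=4(1-\delta/2)$ and $\alpha\in(1-\delta/2,1)$, so that $\lambda-2\sqrt{\lambda\alpha}<0$. Apply the definition of $V$ to the empirical distribution of the sizes used. It gives an index $i$ with $I_i\le\beta nV\le4(1-\delta)L$. By Lemma 1(b), for large $m$ all indices within distance $m^{(1+\alpha)/2}$ of $i$ have exposure at most $\lambda L$. So $\Omega(m^{(1-\alpha)/2})$ blocks are light. Lemma 3 with $\eta=(1-\alpha)/4$ gives $Y=\Omega(m^{\eta})$ with probability $1-o(1)$. $\square$

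## 4 Two Rounds of Approval Voting Match the Lower Bound

In this section, the noise is constant or high. The first round of our protocol will treat all pairs about equally. The second will return to the few places where the first round's scores are close.

Uniform sizes are not quite right for the first round. By Lemma 1(d), pairs near the two ends of the ranking may get only about half the exposure of the others. To repair this, let $W=\lceil\sqrt{m/\beta}\,\rceil$. The *padded distribution* $\bar w$ gives weight 2 to the sizes with $\min\{k,m-k\}\le2W$ and weight 1 to the rest, and is then normalized.

**Lemma 4.** *Under constant or high noise, $\min_i\Delta_i(\bar w)\ge(1-o(1))/m$.*

*Proof.* We have $\beta W\to\infty$ and $W=o(m)$, so the total weight is $(1+o(1))m$. If $\min\{i,m-i\}\ge W$, the weighted sum of the $\Delta_{i,k}$ is at least $R_i\ge1-2f(\beta W)=1-o(1)$. Otherwise, all sizes within distance $W$ of $i$ have weight 2. By Lemma 1(c,d), the weighted sum is then at least $2(R_i-2\phi^W)\ge1-o(1)$. $\square$

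**Theorem 3.** *Assume constant or high noise and fix $\delta>0$. There is a two-round protocol with at most $(1+\delta)(1+\sqrt\gamma)^2mL/\beta$ agents, of whom $o(mL/\beta)$ are in the second round, for which approval voting succeeds with probability $1-o(1)$ for every ground truth. Hence adaptive protocols have threshold $(1+\sqrt\gamma)^2mL/\beta$.*

*Proof.* Let $\lambda=(1+\delta/2)(1+\sqrt\gamma)^2$ and $H(s)=\lim_{m\to\infty}h(s)/\beta$. Under high noise, $H(s)=s(1-s)$. In both regimes, $H(s)/s\to1$ as $s\to0$. We first choose constants $t\ge0$, $s_1,s_2\in(0,1]$ and $\eta>0$ such that
$$\lambda H(s_1)+s_1t>1+\eta\qquad\text{and}\qquad\lambda H(s_2)-s_2t>\gamma+2\eta.\tag{5}$$
If $\gamma>0$, take $t=1-\gamma$, $s_1=1/(1+\sqrt\gamma)$ and $s_2=1-s_1$. The left-hand sides are then $1+\delta\sqrt\gamma/2$ and $\gamma+\delta\sqrt\gamma/2$. If $\gamma=0$, take $t=1+\delta/4$, $s_1=1$, and $s_2$ sufficiently small. In either case, a small $\eta$ works. Also fix an integer $D$ with $D\lambda H(s_2)-s_2t>3$, and put $\tau=tL/\beta$.

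The protocol is as follows.

1. Ask $\lceil\lambda mL/\beta\rceil$ agents, with sizes drawn independently from $\bar w$. Sort the alternatives by the resulting scores $q_1$. Call position $r$ *doubtful* if the $r$-th and $(r+1)$-th scores differ by at most $\tau$.
2. If more than $m^{1-\gamma-\eta}$ positions are doubtful, stop. Otherwise, for every doubtful $r$ and every size $k$ with $|k-r|\le2D+3/\beta$, ask $M=\lceil12L/\kappa\rceil$ new agents for votes of size $k$.

The second round uses $O(m^{1-\gamma-\eta}L/\beta^2)\le m^{-\eta+o(1)}\,mL/\beta$ agents. So the budget is respected for large $m$.

For two alternatives $a_i$ and $a_{i+d}$, call $q_1(a_i)-q_1(a_{i+d})$ their *lead* and $d\ge1$ their *distance*. By (3), Lemma 4 and Markov's inequality, for fixed $s\in(0,1]$ and real $y$,
$$\Pr[\text{lead}\le yL/\beta]\le m^{sy-(1-o(1))d\lambda H(s)}.$$
Together with (5), this shows that the following statements all hold with probability $1-o(1)$.

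(i) Every lead at distance at least $D$ exceeds $\tau$. With $s=s_2$, each of them fails with probability at most $m^{-3}$.

(ii) No lead at distance less than $D$ is below $-\tau$. With $s=s_1$, the expected number of exceptions is at most $Dm^{-\eta}$.

(iii) At most $m^{1-\gamma-\eta}$ leads at distance less than $D$ are at most $\tau$. With $s=s_2$, their expected number is at most $Dm^{1-\gamma-2\eta}$.

Condition on a first round that satisfies (i)–(iii). By (i) and (iii), the protocol does not stop early. By (i) and (ii), the first round correctly orders any two alternatives whose scores differ by more than $\tau$. By (i), it also places each alternative within $D$ of its true position.

Now let $i<j$ and $|q_1(a_i)-q_1(a_j)|\le\tau$. Then $j-i<D$. The better of the two first-round positions of $a_i$ and $a_j$ is doubtful and lies within $2D$ of $i$. So the second round contains at least $M$ votes of every size within $3/\beta$ of $i$. By Lemma 1(c,d), for large $m$,
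$$\sum_{k:|k-i|\le3/\beta}\Delta_{i,k}\ge R_i-2e^{-3}\ge\frac14.$$
By (3) with $s=1/2$, alternative $a_i$ fails to outscore $a_j$ in the second round with probability at most $e^{-\kappa M/4}\le m^{-3}$.

Consider the rule that compares two alternatives by their first-round scores if these differ by more than $\tau$, and by their second-round scores otherwise. We have shown that it recovers $\sigma^*$ with probability $1-o(1)$. By Lemma 2, approval voting on all the votes is at least as good on average over $\sigma^*$. The sizes depend only on the sorted score vector, so its success probability is the same for every $\sigma^*$. Theorem 2(a) now gives the threshold. $\square$

## 5 When Are Uniform Ballot Sizes Optimal?

We turn to non-adaptive protocols. Suppose that the sizes $k_1,\dots,k_n$ are independent random variables, possibly constant ones. By (3), we can define
$$b_i=\mathbb E[\phi^{G_i/2}]=\prod_{\ell=1}^n\big(1-\kappa\,\mathbb E[\Delta_{i,k_\ell}]\big),\qquad\Psi=\sum_{i=1}^{m-1}b_i.$$
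The next lemma shows that $\Psi$ governs both success and failure. Its first half is the Chernoff bound, used in this setting by Garg *et al.* [2019]. The converse is what makes our thresholds sharp.

**Lemma 5.** *For such sizes, approval voting fails with probability at most $\Psi$. Conversely, if $\beta=O(1)$, $n\le(m/\beta)^2$ and $\Psi\ge m^\eta$ for a constant $\eta>0$, then every output rule succeeds with probability $o(1)$.*

*Proof.* Approval voting succeeds when all gaps are positive, and $\Pr[G_i\le0]\le b_i$.

For the converse, let $z=2$ if $\beta\le1/L$, and $z=\lceil L^3\rceil$ otherwise. Among the indices with $b_i\ge1/m$, choose a residue class $J$ modulo $z$ such that $\Psi_J:=\sum_{j\in J}b_j\ge(m^\eta-1)/z$. Let $\rho=2\sqrt{p(1-p)}=1/\cosh(\beta/2)$. By (4), $b_j=\mathbb E[\rho^{N_j}]$.

We first show that $T=\sum_{j\in J}\rho^{N_j}$ is concentrated. Let $i,j\in J$ be distinct, and let $A_i,A_j$ indicate whether a given vote splits these pairs. The covariance of $\rho^{A_i}$ and $\rho^{A_j}$ is at most $(1-\rho)^2\mathbb E[A_iA_j]$, and both means are at least $\rho$. Multiplying over the votes,
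$$\mathbb E[\rho^{N_i+N_j}]\le b_ib_j\exp\Big(\frac{(1-\rho)^2}{\rho^2}\sum_\ell\Pr[\text{vote $\ell$ splits both pairs}]\Big).$$
The exponent is uniformly $o(1)$ in both cases:

- If $\beta\le1/L$, then $1-\rho=O(L^{-2})$, while $(1-\rho)\sum_\ell\Pr[\text{vote $\ell$ splits pair }i]\le-\ln b_i\le L$.
- If $\beta>1/L$, then every size is at distance at least $z/2$ from $i$ or from $j$. By Lemma 1(c), each of the $n\le m^2L^2$ terms is at most $2e^{-L^2/2}$.

Thus $\operatorname{Var}[T]\le\Psi_J+o(\Psi_J^2)$, and $T\ge\Psi_J/2$ with probability $1-o(1)$.

Next, let $X^0$ be the simple symmetric random walk. A change of measure, followed by symmetry and Jensen's inequality, gives
$$\Pr[X_j(N)\le0]=\rho^N\,\mathbb E\big[e^{-\beta|X^0(N)|/2}\,\mathbb I\{X^0(N)\le0\}\big]\ge\tfrac12\rho^Ne^{-\beta\sqrt N/2}.$$
If $\rho^N\ge1/m$, then $\beta^2N=O(L)$, so this is at least $\rho^Nm^{-o(1)}$. The terms with $\rho^{N_j}<1/m$ contribute at most 1 to $T$. Given the counts $N_j$, the events $G_j\le0$ for $j\in J$ are independent, and their probabilities sum to at least $(T-1)m^{-o(1)}$. Hence the number of these events that occur tends to infinity in probability. So does $Y$, and Lemma 2 applies. $\square$

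For constant noise, define
$$C(\beta)=-\sum_{d\in\mathbb Z}\ln\big(1-\kappa\Delta(d)\big).\tag{6}$$
By Lemma 1(c–e), the numbers $\Delta(d)$ are non-negative and sum to 1. By convexity, $\kappa<C(\beta)\le-\ln(1-\kappa)<\beta/2$.

**Theorem 4.** *Under constant noise, randomized approval and the class of i.i.d. protocols both have threshold $mL/\kappa$. Balanced approval and the class of non-adaptive protocols both have threshold $mL/C(\beta)$.*

*Proof.* Call an index $i$ *inner* if $\min\{i,m-i\}\ge2L$. By Lemma 1(d), inner indices have $R_i=1-o(1)$, and the $O(L)$ other indices have $R_i\ge1/2-o(1)$.

For an i.i.d. protocol, $b_i=(1-\kappa\Delta_i(w))^n$ and $\sum_i\Delta_i(w)\le1$. By convexity, $\Psi\ge(m-1)\big(1-\frac\kappa{m-1}\big)^n$. This is at least $m^{\delta-o(1)}$ when $n\le(1-\delta)mL/\kappa$. On the other hand, randomized approval with $n=\lfloor(1+\delta)mL/\kappa\rfloor$ has $b_i\le m^{-(1+\delta)R_i+o(1)}$, so $\Psi=o(1)$. Lemma 5 gives the first statement.

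For fixed sizes, $-\ln b_i=\sum_\ell c_{i,k_\ell}$, where $c_{i,k}=-\ln(1-\kappa\Delta_{i,k})$ satisfies
$$\kappa\Delta_{i,k}\le c_{i,k}\le\frac{\kappa}{1-\kappa}\Delta_{i,k}.\tag{7}$$
By Lemma 1(c,e) and dominated convergence, we have, uniformly,
$$\sum_kc_{i,k}=C(\beta)+o(1)\ \text{ for inner }i,\qquad\sum_{i\text{ inner}}c_{i,k}\le C(\beta)+o(1)\ \text{ for all }k.$$
For the second bound, part (e) applies when $\min\{k,m-k\}\ge L$. For the other sizes, part (c) makes the sum $o(1)$.

Balanced approval with $\lfloor(1+\delta)mL/C(\beta)\rfloor$ agents uses each size $(1+\delta+o(1))L/C(\beta)$ times. Inner indices then have $b_i=m^{-1-\delta+o(1)}$. By (7), the others have $b_i\le m^{-\Omega(1)}$. Hence $\Psi=o(1)$.

Conversely, take a non-adaptive protocol with $n\le(1-\delta)mL/C(\beta)$ and condition on its sizes. The average of $-\ln b_i$ over inner indices is at most $(1-\delta+o(1))L$. By convexity, $\Psi\ge m^{\delta-o(1)}$. Lemma 5 completes the proof. $\square$

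Under high noise, the ends of the ranking contain about $1/\beta$ poorly exposed pairs. When there are enough of them, they determine the threshold of uniform sizes.

**Theorem 5.** *Under high noise, the classes of i.i.d. and of non-adaptive protocols both have threshold $4mL/\beta$, which the padded distribution attains. Randomized and balanced approval have threshold $4\max\{1,2\gamma\}\,mL/\beta$.*

*Proof.* Here $\kappa=(1+o(1))\beta/4\to0$. For any fixed sizes, (7) and Lemma 1(a) give $\sum_i(-\ln b_i)\le(1+o(1))\kappa n$. By convexity, $\Psi\ge m^{\delta-o(1)}$ when $n\le(1-\delta)4mL/\beta$. For the padded distribution with $\lfloor(1+\delta)4mL/\beta\rfloor$ agents, Lemma 4 gives $\Psi\le m^{-\delta+o(1)}$. Lemma 5 yields the first statement.

Now consider randomized or balanced approval with $\lfloor4\lambda mL/\beta\rfloor$ agents, for a constant $\lambda>0$. In both cases, $b_i=m^{-\lambda R_i+o(1)}$ uniformly in $i$. By Lemma 1(d), every $R_i$ lies in $[1/2-o(1),1]$. Moreover, for each fixed $\eta>0$, all but $O(1/\beta)$ indices have $R_i\ge1-\eta$, and $\Omega(1/\beta)$ indices have $R_i\le1/2+\eta$. Therefore
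$$\Psi=m^{\max\{1-\lambda,\ \gamma-\lambda/2\}+o(1)}.$$
The limiting exponent is negative for $\lambda>\max\{1,2\gamma\}$ and positive for $\lambda<\max\{1,2\gamma\}$. The lower estimate for $\Psi$ remains valid with fewer agents, so Lemma 5 completes the proof. $\square$

Under extreme noise, Theorem 2(b) is matched without adaptivity. If $\beta m\to0$, even a single ballot size is optimal. Garg *et al.* [2019] observed numerically that approving half of the alternatives is best for selecting winners when the noise is very high.

**Theorem 6.** *Under extreme noise, the classes of i.i.d., non-adaptive and adaptive protocols all have threshold $4L/(\beta V)$. If $\beta m\to0$, this is $(16+o(1))L/\beta^2$ and is attained by $\lfloor m/2\rfloor$-approval, whereas randomized approval has threshold $24L/\beta^2$.*

*Proof.* Drawing the sizes from a distribution that attains $V$ gives $\Psi\le me^{-\kappa Vn}$. Lemma 5 and Theorem 2(b) yield the first statement.

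Let $\beta m\to0$. By (1), exchanging two alternatives changes the probability of a vote by a factor of at most $e^{\beta m}$. So $\Pr[a\in S,\,b\notin S]$ is the same for all ordered pairs of distinct alternatives, up to a factor $1+o(1)$. Its average over these pairs is $\frac{k(m-k)}{m(m-1)}$. By (2), uniformly in $i$ and $k$,
$$\Delta_{i,k}=(1+o(1))\,\beta\,k(m-k)/m^2.$$
Thus $V=(1+o(1))\beta/4$, and the size $\lfloor m/2\rfloor$ attains this value asymptotically. The uniform distribution has $\Delta_i(w)=(1+o(1))\beta/6$, so $b_i=\exp(-(1+o(1))\beta^2n/24)$. Lemma 5 gives both thresholds. $\square$

We end by evaluating the constants for the three noise levels in the experiments of Caragiannis and Micha [2017].

| $p$ | Randomized | Balanced | Two rounds |
|---|---|---|---|
| 0.95 | 1.60 | 1.12 | 0.34 |
| 0.75 | 3.73 | 3.60 | 0.91 |
| 0.60 | 9.90 | 9.86 | 2.47 |

*Table 2: Thresholds under constant noise, as multiples of $m\ln m$.*

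These asymptotic values show the pattern that they observed for $m=50$: balancing helps substantially at $p=0.95$ and very little at the other two values. By Theorem 4, the advantage persists as $m$ grows.

## 6 Discussion

Under constant noise, the quadratic bound for randomized approval can be improved to $(1+o(1))\,m\ln m/\beta$ votes, and no choice of ballot sizes or aggregation rule goes further. In every regime we studied, plain approval voting attains the threshold, so the whole improvement comes from choosing the sizes. Under high noise, adaptivity saves a factor of $4/(1+\sqrt\gamma)^2$. This falls from 4 to 1 as a ballot size loses its ability to single out one part of the ranking.

Several questions remain. Our two-round protocol uses the value of $p$, and it would be useful to attain the same constant without knowing it. Apart from Theorem 1, our bounds are first-order asymptotics, and they do not cover $p\to1$. How wide is the window in which the success probability rises from 0 to 1? Finally, one may ask only for a ranking within a given Kendall-tau distance of the ground truth. How small must that distance be before adaptive ballot sizes start to help?
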